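\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\deepwater}{\texttt{DeepWater}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\Ent}{\mathbb H}
\newcommand{\hb}{h_{\mathsf b}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\avg}{avg}

\title{\deepwater{}: The Capacity of Distortion-Free LLM Watermarking\\
with $N$ Model Calls per Token}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distortion-free watermark cannot carry more information than the entropy of the language model. When the decoder has no access to the model, token-by-token watermarks can fall far below this limit. Looking ahead helps, but costs model calls. We determine the optimal trade-off, including its leading constant, as the number $N$ of calls per token grows. If next-token distributions are drawn independently at different prefixes, the capacity is
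\[
H-\frac{\kappa V+o(1)}{\log^2N}.
\]
Here $H$ is the entropy per token, $V$ is the conditional variance of a token's surprisal given the token, and $\kappa$ is a universal coding constant of Brownian motion. For arbitrary models on $m$ tokens and texts of empirical entropy at least $h$ per token, the capacity is $h-(1+o(1))\,\hb(h/\log m)\log m/\log N$, where $\hb$ is the binary entropy. The same formulas give the optimal false-positive exponent for detection. The converses cover all side information, search strategies and tests. Both limits are attained by \deepwater{}, a tree-search watermark that is exactly distortion-free and decodes in linear time.
\end{abstract}

\section{Introduction}

A watermark for a large language model (LLM) couples the generated text with random side information. A party who holds the side information can then recognize the text, or read a message from it. Two requirements shape the problem. The watermark should be \emph{distortion-free}: averaged over the side information, the text has exactly the law of the LLM. The decoder should be \emph{model-agnostic}: it sees neither the model nor the prompt.

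Long \cite[Chapter 4]{thesis}, building on \cite{couplings,heavywater}, asks how side information is best used under these requirements. That work finds optimal couplings and optimal binary scores for one token at a time, and notes that an optimal watermark would act on whole sequences. Gilani et al.\ \cite{arcmark} later computed the capacity of watermarks that commit to each token before calling the model again. It can be far below the entropy. If every next-token distribution is uniform on a random pair from a large vocabulary, the text has one bit of entropy per token, but this capacity is about $0.2787$ bits.

The obstacle to doing better is computation. One call to an autoregressive model reveals one next-token distribution, so learning the law of a long block takes exponentially many calls. The limit that matters therefore depends on the number of calls we can afford.

\textbf{Our goal} \emph{is to find the strongest distortion-free, model-agnostic watermark that makes $N$ model calls per token.} The answer is governed by the \emph{surprisal curve} $t\mapsto-\log Q(X_1,\dots,X_t)$ of the text under the model $Q$. With $N$ calls per token, it is necessary and sufficient that the decoder can place this curve in a tube of width about $\log N$. The gap between entropy and capacity is the number of bits per token needed to describe the tube.

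Our \textbf{main contributions} are:
\begin{itemize}
\item We determine the gap, with its sharp constant, for independent next-token distributions (Theorem~\ref{thm:iid}). When $V>0$, coming within $\epsilon$ of the entropy takes $2^{(1+o(1))\sqrt{\kappa V/\epsilon}}$ calls per token.
\item We determine the gap, again with its sharp constant, with no assumption on the model (Theorem~\ref{thm:worst}). The number of calls is then $2^{\Theta(1/\epsilon)}$.
\item We construct \deepwater{}, which turns any family of tubes into a watermark. It prunes a search tree according to the side information and yet preserves the law of every model exactly (Theorem~\ref{thm:ach}).
\item We prove that every watermark of rate close to the entropy reveals such a tube to its decoder (Theorem~\ref{thm:conv}).
\end{itemize}

\subsection*{Related Works}

\textbf{Limits of Watermarking.} Widely used watermarks act on one token at a time \cite{kirchenbauer,aaronson,synthid}. Optimality within this class is studied in \cite{couplings,heavywater,arcmark,lattimore}. The work closest to ours is \cite{arcmark}, whose source model we extend from a path to a tree. Sequence-level limits without a budget of calls appear in \cite{huang,he}. Guo et al.\ \cite{guo} obtain a Gelfand--Pinsker capacity when all token distributions in a block are known in advance, a setting motivated by diffusion models. That a fully informed sender can make up for an uninformed receiver is classical \cite{gp,wet}. Our results concern the cost of acquiring this information.

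\textbf{Watermarks with Extra Model Calls.} WaterMax \cite{watermax} and the watermark of Bahri and Wieting \cite{bahri} select among independent drafts. The latter is distortion-free, and its authors observe that using beam search would destroy that property. TTMark \cite{ttmark} watermarks pairs of tokens. In steganography, Dedi\'c et al.\ \cite{dedic} show that a sender who can only sample the channel needs a number of samples exponential in the rate. Our watermarker sees entire next-token distributions, and our lower bounds diverge with the inverse gap to the entropy even on a binary vocabulary. We know of no earlier bound of this kind for watermarking.

\textbf{Techniques.} Corrections of order $1/\log^2N$, and search costs exponential in $\epsilon^{-1/2}$, are familiar from branching random walks \cite{bd,bg,pemantle} and tree source coding \cite{gallager}. In those problems any good path is acceptable, whereas our path must have a prescribed law. One step of our converse counts rare subtrees, as in \cite{pemantle,abm}. Our construction uses three known devices: reading a message from keyed hashes of the text \cite{hlva}, retaining a reference path as in conditional sequential Monte Carlo \cite{adh}, and correcting errors by deletion commands under feedback \cite{rubber}. The tubes follow Dereich and Scheutzow \cite{ds} for Brownian paths and Kolmogorov and Tikhomirov \cite{kt} for Lipschitz paths.

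\section{LLM Watermarking Framework}

Logarithms are in base $2$. We write $\Ent$ for Shannon entropy, $\hb$ for binary entropy, $x^t=(x_1,\dots,x_t)$, and $\osc f=\sup f-\inf f$. The vocabulary $\cX$ has a fixed size $m\ge2$.

An LLM $Q$ assigns a next-token distribution $Q_u$ to each prefix $u$. A \emph{call} at $u$ returns the whole vector $Q_u$. The probability and the \emph{surprisal} of a string are
\[
Q(x^t)=\prod_{s=1}^tQ_{x^{s-1}}(x_s),\qquad \Sigma(x^t)=-\log Q(x^t).
\]
There are only $m^j$ continuations of length $j$. Hence text sampled from any LLM satisfies
\begin{equation}\label{eq:tail}
\BP\big(\Sigma(X^{s+j})-\Sigma(X^s)>j\log m+y\ \big|\ X^s\big)\le2^{-y}.
\end{equation}

\begin{definition}[Watermark with Budget $N$]
The watermarker and the decoder share side information $S$, with any distribution. The watermarker also holds a uniform message $M$ of $\lfloor nR\rfloor$ bits and private randomness. These three objects are independent and do not depend on $Q$. The watermarker makes at most $Nn$ adaptive calls, at arbitrary prefixes, and outputs $X^n$. The decoder computes an estimate $\hat M$ from $(X^n,S)$ alone. The watermark is \emph{distortion-free} if $X^n$ has law $Q$ for every LLM $Q$ and every value of $M$.
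\end{definition}

\paragraph{The independent model.} Fix a distribution $\xi$ on the probability simplex over $\cX$, and draw each $Q_u$ independently from $\xi$. A watermarker that commits to each token before its next call sees i.i.d.\ distributions, as in \cite{arcmark,lattimore}. Further calls let it inspect other branches. Draw $P\sim\xi$ and $X\sim P$, and put
\[
\iota=-\log P(X),\qquad H=\BE[\iota],\qquad \mu(x)=\BE[\iota\mid X=x],\qquad V=\BE\big[(\iota-\mu(X))^2\big].
\]
If $\xi$ is invariant under permutations of the vocabulary, then $V$ is the variance of $\iota$. Under a distortion-free watermark, $(Q,X^n)$ has the same law as under plain sampling. So the pairs $(X_t,\iota_t)$, where $\iota_t=\Sigma(X^t)-\Sigma(X^{t-1})$, are i.i.d.\ copies of $(X,\iota)$.

\paragraph{Arbitrary models.} Without assumptions on $Q$, we ask for correct decoding whenever the generated text has enough surprisal. This is the empirical-entropy criterion of \cite{cgz}.

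\begin{definition}[Capacities]
The capacity $C_\xi(N)$ is the supremum of rates $R$ at which distortion-free watermarks with budget $N$ achieve $\BP(\hat M\ne M)\to0$ as $n\to\infty$ in the independent model. The minimax capacity $C_h^\star(N)$ is defined in the same way, with the requirement
\[
\sup_Q\ \BP\big(\hat M\ne M,\ \Sigma(X^n)\ge nh\big)\to0 .
\]
\end{definition}

\begin{remark}[Detection]\label{rem:det}
In the detection problem there is no message. A test must accept each fixed text with probability at most $2^{-\lfloor nR\rfloor}$ over $S$, and an error is a missed detection. Theorems~\ref{thm:iid} and~\ref{thm:worst} hold unchanged for the best exponent $R$. For achievability, include a uniform $M$ in the side information and accept when $\hat M=M$. Our converses use the error probability $P_e$ only through
\begin{equation}\label{eq:fano}
I(\Theta;X^n)\ge(1-P_e)\lfloor nR\rfloor-1 .
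\end{equation}
For messages this is Fano's inequality, with $\Theta=(S,M)$. For detection it is the data processing inequality applied to the test, with $\Theta=S$.
\end{remark}

\section{Characterizing the Optimal Trade-off}

We first define the constant. For a standard Brownian motion $B$ on $[0,\tau]$, let
\begin{equation}\label{eq:kappa}
\Psi(\tau)=\inf\Big\{I(B;\hat B):\ \osc_{[0,\tau]}(B-\hat B)\le1\text{ a.s.}\Big\},
\qquad \kappa=\lim_{\tau\to\infty}\frac{\Psi(\tau)}{\tau},
\end{equation}
where $\hat B$ ranges over random c\`adl\`ag functions. Thus $\kappa$ is the number of bits per unit time needed to confine Brownian motion to a tube of unit width. Lemma~\ref{lem:bm} shows that the limit exists and that $\pi^2/(2\ln2)\le\kappa<\infty$. The estimates in \cite[Section 1]{ds} give $\kappa\le4\pi^2/\ln 2$.

\begin{theorem}[Capacity in the Independent Model]\label{thm:iid}
For every $\xi$, as $N\to\infty$,
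\[
C_\xi(N)=H-\frac{\kappa V+o(1)}{\log^2N}.
\]
If $V=0$, then $0\le H-C_\xi(N)=O(N^{-1/13})$.
\end{theorem}

\begin{example}
Let $\xi$ put masses $\lambda$ and $1-\lambda$ on a uniformly random ordered pair of distinct tokens. These are the worst-case low-entropy distributions of \cite{thesis}. Then $H=\hb(\lambda)$ and $V=\lambda(1-\lambda)\log^2\frac{\lambda}{1-\lambda}$. The case $\lambda=1/2$ is the pair source of \cite{arcmark}, and its capacity approaches one bit at a polynomial rate in $N$. For every other $\lambda\in(0,1)$, the gap is of order $1/\log^2N$.
\end{example}

\begin{theorem}[Minimax Capacity]\label{thm:worst}
For every $0<h<\log m$, as $N\to\infty$,
\[
C_h^\star(N)=h-(1+o(1))\,\hb\Big(\frac h{\log m}\Big)\frac{\log m}{\log N}.
\]
\end{theorem}

The proofs are given in Appendices~\ref{app:iid} and~\ref{app:worst}. The two orders reflect how quickly the surprisal curve can leave a tube of width $\log N$. A random walk needs about $\log^2N/V$ tokens. An adversarial model needs only about $\log N/\log m$, because it can switch between deterministic and uniform stretches. The next two sections make the connection with tubes precise.

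\section{\deepwater{}: Watermarking by Tracking the Surprisal}\label{sec:scheme}

We attach random bits to every prefix and look for a text whose bits spell the message. Each imposed bit halves the expected number of surviving branches, while the model's entropy creates new ones. If bits are imposed too quickly, no branch survives. If they are imposed too slowly, there are too many branches to search. The number of imposed bits must therefore follow the surprisal curve, and the decoder must be told the schedule.

\paragraph{Trackers.} Fix a block length $T$, a width $w\ge0$, and a finite nonempty family $\cF$ of real functions on strings of length at most $T$. We call these functions \emph{trackers}. They have distinct names from a binary prefix-free code. Let $|f|$ be the length of the name of $f$, and put
\[
D=\max_{f\in\cF}|f|,\qquad K=\lceil2T\log m\rceil,\qquad a=\lceil\log(48KT)\rceil .
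\]
Text is generated in blocks of $T$ tokens. Within a block, $Q$ and $\Sigma$ are conditioned on the earlier blocks. We say that $f$ \emph{tracks} $x^t$ if
\[
\Sigma(x^t)\le K\qquad\text{and}\qquad 0\le\Sigma(x^s)-f(x^s)\le w\quad(1\le s\le t).
\]
If some tracker tracks $x\in\cX^T$, let $f_x$ be one with the shortest name, with ties broken in a fixed way. Define
\[
\mathsf{val}(x)=\big(\Sigma(x)-|f_x|\big)_+,\qquad k(x)=\lfloor\Sigma(x)\rfloor-|f_x|-4a .
\]
An untracked block has $\mathsf{val}(x)=0$. A block is \emph{good} if it is tracked and $k(x)\ge0$.

\paragraph{Side information and checks.} Each block has fresh side information: an independent uniform $S(u)\in\{0,1\}^K$ for every string $u$ with $1\le|u|\le T$. The \emph{schedule} of a tracker is
\[
c_f(x^t)=\max_{1\le s\le t}\big(\lfloor f(x^s)\rfloor-D-4a\big)_+,\qquad c_f(\emptyset)=0 .
\]
The watermarker wants to send an integer $r\in[0,2K]$ and an initial part of a string $z\in\{0,1\}^K$. For a good block $x$, write $f=f_x$, $k=k(x)$ and $c_t=c_f(x^t)$. Note that $c_{T-1}\le k\le K$. We say that $x$ \emph{passes} under $S$ if:
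\begin{enumerate}
\item[(C1)] for $1\le t<T$, the string $S(x^t)$ begins with $z_{c_{t-1}+1}\cdots z_{c_t}$;
\item[(C2)] the string $S(x)$ begins with $a$ zeros, the name of $f$, the integers $k$ and $r$ in $a$ bits each, and then $z_{c_{T-1}+1}\cdots z_k$.
\end{enumerate}
These checks fix exactly $b(x)=\lfloor\Sigma(x)\rfloor-a$ bits of $S$.

\paragraph{Generation.} Simply choosing among the blocks that pass would bias the output. Algorithm~\ref{alg} avoids this by first drawing an unwatermarked \emph{decoy} and altering a copy of the side information so that the decoy passes. The output is a sample from the posterior law of the decoy given that copy. With high probability it branches away from the decoy before the first check, and so it also passes under the true side information.

\begin{algorithm}[ht]
\caption{\deepwater{}: Generation of One Block}\label{alg}
\begin{algorithmic}[1]
\Require model $Q$, side information $S$, integer $r$, string $z$.
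\State Draw $X^\circ\sim Q$ with private randomness. If $X^\circ$ is not good, \textbf{return} $X^\circ$.
\State Form $S'$ from $S$ by overwriting the $b(X^\circ)$ bits that $X^\circ$ checks, so that $X^\circ$ passes.
\State For each $f\in\cF$, search the tree from the root. Call the model at each $u$ with $|u|<T$ such that $f$ tracks $u$ and $S'$ satisfies (C1) along $u$ with schedule $c_f$.
\State If the searches need more than $T^22^{w+2D+5a+1}$ calls in total, stop and \textbf{return} $X^\circ$.
\State The searches have found every good block that passes under $S'$. \textbf{Return} one of them, choosing $x$ with probability proportional to $Q(x)2^{b(x)}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Decoding.} Given a block $x$, the decoder reads $f$, $k$ and $r$ from $S(x)$. It computes the schedule and collects $z_1\cdots z_k$ from (C1) and (C2). It ignores the block if the leading zeros are absent or the fields are not of the stated form. The decoder keeps a buffer of bits, initially empty. On reading $(r,z_1\cdots z_k)$, it deletes the last $r$ bits of the buffer (all of them, if there are fewer) and appends $z_1\cdots z_k$. Its final estimate is the first $\lfloor nR\rfloor$ bits of the buffer.

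The watermarker can run the decoder, so it knows the buffer. Extend $M$ by zeros. Suppose the longest common prefix of the buffer and $M$ has length $g$, and the buffer has $g'$ further bits. For the next block the watermarker uses $r=\min(g',2K)$ and $z=M_{g+1}\cdots M_{g+K}$. Tokens after the last full block are sampled directly from the model.

\begin{theorem}[\deepwater{} Guarantee]\label{thm:ach}
\deepwater{} is distortion-free and has budget $2^{w+2D+6a}$. Let $X_{[1]},\dots,X_{[n_T]}$ be its full blocks, where $n_T=\lfloor n/T\rfloor$. For every LLM and every message, with probability at least $1-\exp(-n_T/(32K^2))$, the final buffer and the extended message have a common prefix of length at least
\[
\sum_{j=1}^{n_T}\big(\mathsf{val}(X_{[j]})-4a-2\big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:ach}. A tracked block delivers its whole surprisal, less the name of its tracker and $O(\log T)$ bits. The decoder reads one entry of $S$ per token. For a fixed family $\cF$, it runs in time linear in $n$.

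\section{Optimality of Tracking}

We now show that tracking cannot be avoided. In the independent model, divide the text into windows $W_i=\{(i-1)T,\dots,iT\}$ and let $\iota_{[i]}=(\iota_{(i-1)T+1},\dots,\iota_{iT})$. We write $\avg_i$ for the average over windows.

\begin{theorem}[Every Watermark Reveals a Tube]\label{thm:conv}
In the independent model, let $\Theta$ be independent of $Q$. Suppose an algorithm receives $\Theta$, makes at most $Nn$ calls in expectation, and outputs $X^n$ whose conditional law given $Q$ is $Q$. Put $\gamma=H-I(\Theta;X^n)/n$. Let $T$ and $J$ be positive integers such that $JT$ divides $n$ and
\[
J\ge L_0+2,\qquad\text{where }L_0=\log\big((N+1)(JT)^3\big).
\]
Then there is a curve $G_0,\dots,G_n$, determined by $(\Theta,X^n)$, such that
\begin{align}
\avg_i\ I\big(\iota_{[i]};\Theta\mid X^n\big)&\le T\gamma,\label{eq:info}\\
\avg_i\ \BE\Big[\Big(\osc_{t\in W_i}\big(\Sigma(X^t)-G_t\big)-L_0\Big)_+\Big]&\le T\gamma+3.\label{eq:tube}
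\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:conv}. By \eqref{eq:tube}, a small gap $\gamma$ lets the decoder place the surprisal curve in a tube of width about $\log N$. By \eqref{eq:info}, whatever the side information tells the decoder about that curve is charged to $\gamma$. Together they bound $\gamma$ from below by a rate-distortion function.

\section{Conclusion}

We determined how fast the capacity of distortion-free, model-agnostic watermarking approaches the entropy as the number of model calls grows. In both the independent model and the worst case, the gap equals, to leading order, the rate needed to describe the surprisal curve within a tube of width $\log N$.

\paragraph{Limitations.} The formulas are asymptotic: the vocabulary is fixed, $n\to\infty$ first, and then $N\to\infty$. The overheads in Theorem~\ref{thm:ach} are large, and we make no claim about small budgets. We assume exact arithmetic and fresh, ideal side information for each text. In an implementation, the table $S$ would come from a pseudorandom function. We do not treat edits to the text.

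\paragraph{Future directions.} It remains to find the trade-off when the text may be edited, the right power of $N$ when $V=0$, and the numerical value of $\kappa$.

\begin{thebibliography}{99}\small
\bibitem{thesis} X.~Long. \emph{Trustworthy AI: Ensuring Reliability and Accountability from Models to Agents}. PhD thesis, Harvard University, 2026. arXiv:2605.08964.
\bibitem{couplings} C.~Long, D.~Tsur, C.~M.~Verdun, H.~Hsu, H.~Permuter, and F.~Calmon. Optimized couplings for watermarking large language models. ISIT, 2025.
\bibitem{heavywater} D.~Tsur, C.~Long, et al. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy distributions. NeurIPS, 2025.
\bibitem{arcmark} A.~Gilani, S.~Vithana, C.~X.~Long, O.~Kosut, L.~Sankar, and F.~P.~Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.
\bibitem{kirchenbauer} J.~Kirchenbauer et al. A watermark for large language models. ICML, 2023.
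\bibitem{aaronson} S.~Aaronson. Watermarking of large language models. Talk, Simons Institute, 2023.
\bibitem{synthid} S.~Dathathri et al. Scalable watermarking for identifying large language model outputs. \emph{Nature}, 2024.
\bibitem{lattimore} T.~Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
\bibitem{huang} B.~Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.
\bibitem{he} H.~He, Y.~Liu, Z.~Shen, Z.~Wang, Y.~Mao, and Y.~Bu. Fundamental trade-offs in multi-bit watermarking of stochastic processes. arXiv:2605.08826, 2026.
\bibitem{guo} S.~Guo, T.~Kann, T.~Baluta, and M.~R.~Bloch. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709, 2026.
\bibitem{gp} S.~Gelfand and M.~Pinsker. Coding for channel with random parameters. \emph{Probl.\ Control Inform.\ Theory}, 1980.
\bibitem{wet} J.~Fridrich, M.~Goljan, P.~Lison\v{e}k, and D.~Soukal. Writing on wet paper. \emph{IEEE Trans.\ Signal Process.}, 2005.
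\bibitem{watermax} E.~Giboulot and T.~Furon. WaterMax: Breaking the LLM watermark detectability-robustness-quality trade-off. NeurIPS, 2024.
\bibitem{bahri} D.~Bahri and J.~Wieting. A watermark for black-box language models. arXiv:2410.02099, 2024.
\bibitem{ttmark} R.~Chen et al. TTMark: Pairwise distortion-free watermarking beyond single-token entropy. arXiv:2609.36372, 2026.
\bibitem{dedic} N.~Dedi\'c, G.~Itkis, L.~Reyzin, and S.~Russell. Upper and lower bounds on black-box steganography. \emph{J.\ Cryptology}, 2009.
\bibitem{bd} \'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys.\ Rev.\ E}, 1997.
\bibitem{bg} J.~B\'erard and J.-B.~Gou\'er\'e. Brunet--Derrida behavior of branching-selection particle systems on the line. \emph{Comm.\ Math.\ Phys.}, 2010.
\bibitem{pemantle} R.~Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Ann.\ Appl.\ Probab.}, 2009.
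\bibitem{gallager} R.~Gallager. Tree encoding for symmetric sources with a distortion measure. \emph{IEEE Trans.\ Inform.\ Theory}, 1974.
\bibitem{abm} L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Math.\ Stat.\ Learn.}, 2019.
\bibitem{hlva} N.~Hopper, J.~Langford, and L.~von Ahn. Provably secure steganography. CRYPTO, 2002.
\bibitem{adh} C.~Andrieu, A.~Doucet, and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J.\ R.\ Stat.\ Soc.\ B}, 2010.
\bibitem{rubber} R.~Ahlswede, C.~Deppe, and V.~Lebedev. Non-binary error correcting codes with noiseless feedback, localized errors, or both. ISIT, 2006.
\bibitem{ds} S.~Dereich and M.~Scheutzow. High-resolution quantization and entropy coding for fractional Brownian motion. \emph{Electron.\ J.\ Probab.}, 2006. arXiv:math/0504480.
\bibitem{kt} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat.\ Nauk}, 1959.
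\bibitem{cgz} M.~Christ, S.~Gunn, and O.~Zamir. Undetectable watermarks for language models. COLT, 2024.
\bibitem{feller} W.~Feller. The asymptotic distribution of the range of sums of independent random variables. \emph{Ann.\ Math.\ Statist.}, 1951.
\bibitem{sfrl} C.~T.~Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans.\ Inform.\ Theory}, 2018.
\bibitem{obloj} J.~Ob{\l}\'oj. The Skorokhod embedding problem and its offspring. \emph{Probab.\ Surveys}, 2004.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $L=\log N$. Implied constants may depend on $m$, $\xi$, $h$ and a fixed parameter $\delta$, but not on $n$ or $N$. A probability is \emph{negligible} in $T$ if it is $O(T^{-j})$ for every $j$.

\subsection{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

We first study one block. Condition on the message and on everything used in earlier blocks, so that $Q$, $r$ and $z$ are fixed. Let $X$ be the output of Algorithm~\ref{alg}. For a good block $x$ and a value $s$ of the side information, put
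\[
\omega_s(x)=Q(x)\,2^{b(x)}\,\mathbf 1\{x\text{ passes under }s\}.
\]

\paragraph{Distortion.} Given $X^\circ=x$ with $x$ good, $S'$ is uniform among the values under which $x$ passes. Hence
\begin{equation}\label{eq:planted}
\BP(X^\circ=x,\ S'=s)=\BP(S=s)\,\omega_s(x).
\end{equation}
So, given that $X^\circ$ is good and $S'=s$, the law of $X^\circ$ is the law used in line~5. Whether line~4 stops the search depends only on $s$. In either case $X$ has the same conditional law as $X^\circ$. If $X^\circ$ is not good, then $X=X^\circ$. Thus $X\sim Q$, and by the chain rule the whole text has the law of the LLM.

\paragraph{Number of calls.} Since $2^a\ge48T$, a block uses at most
\[
T+T^22^{w+2D+5a+1}\le T\,2^{w+2D+6a}
\]
calls. Next we bound the probability of stopping in line~4. Fix a good $X^\circ$, a tracker $f$, and a string $u$ of length $t<T$ tracked by $f$. Let $u^j$ be the longest common prefix of $u$ and $X^\circ$. The entries $S'(u^{j+1}),\dots,S'(u^t)$ are independent and uniform. Also $c_f(u)\ge\Sigma(u)-w-D-4a-1$ and $c_f(u^j)\le\Sigma(u^j)$. The full search for $f$ therefore calls $u$ with probability at most
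\[
2^{-c_f(u)+c_f(u^j)}\le2^{w+D+4a+1}\,\frac{Q(u)}{Q(u^j)}.
\]
For fixed $(j,t)$, the ratios on the right sum over $u$ to at most $1$. There are at most $T^2$ pairs $(j,t)$ and at most $2^D$ trackers. So the full searches make at most $T^22^{w+2D+4a+1}$ calls in expectation. By Markov's inequality, line~4 stops them with probability at most $2^{-a}$.

\paragraph{Leaving the decoy.} For good $x$, let $v(x)$ be its shortest prefix of surprisal greater than $a$. It exists because $\Sigma(x)\ge4a$. For any prefix $u$ of $x$, the definition of the checks gives
\begin{equation}\label{eq:few}
\#\{\text{bits that $x$ checks at $u$ and at prefixes of $u$}\}\le(\Sigma(u)-a)_+ .
\end{equation}
So all checks of $x$ lie in the subtree rooted at $v(x)$. Subtrees for distinct values of $v(x)$ are disjoint. Consequently, if line~5 returns $X$ with $v(X)\ne v(X^\circ)$, then $X$ passes under $S$.

Let $q$ be the $Q$-probability of the good blocks. We may assume $q>0$, since otherwise line~5 is never reached. Put
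\[
Z_v=\sum_{x\text{ good}:\ v(x)=v}\omega_S(x),\qquad Z=\sum_vZ_v,\qquad \zeta=\sum_v\BE[Z_v^2].
\]
The $Z_v$ are independent, so $\BE Z=q$ and $\operatorname{Var}Z\le\zeta$. Let $x,y$ be good with $v(x)=v(y)$, and let $x^t$ be their longest common prefix; $x=y$ is allowed. The checks of $y$ beyond $x^t$ are independent of all checks of $x$. By \eqref{eq:few},
\[
\BE[\omega_S(x)\omega_S(y)]\le Q(x)Q(y)\,2^{\Sigma(x^t)-a}=2^{-a}\,Q(x)\,\frac{Q(y)}{Q(x^t)}.
\]
Summing over $y$, then $t$, then $x$ gives $\zeta\le qT2^{-a}$. By \eqref{eq:planted}, the probability that line~5 returns $X$ with $v(X)=v(X^\circ)$ is at most
\[
\BE\Big[\frac{\sum_vZ_v^2}{Z};\ Z>0\Big]
\le\frac{2\zeta}{q}+\frac q2\,\BP\Big(Z<\frac q2\Big)
\le\frac{4\zeta}q\le4T2^{-a}.
\]
Here we used $\sum_vZ_v^2\le Z^2$ and Chebyshev's inequality.

Call the block a \emph{success} if either $X$ is good and passes under $S$, or $X$ is not good and the decoder ignores it. When $X^\circ$ is not good, the output is chosen without reading $S$, so $S(X)$ begins with $a$ zeros with probability $2^{-a}$. In total, the block fails with conditional probability at most
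\[
(4T+2)2^{-a}\le\frac1{8K}.
\]

\paragraph{Combining the blocks.} Let $\Phi=g-g'$, with $g,g'$ as in Section~\ref{sec:scheme}. Deleting or appending one bit changes $\Phi$ by one. Let $k^+(x)=k(x)$ for good $x$, and $k^+(x)=0$ otherwise. Then $k^+(x)\ge\mathsf{val}(x)-4a-1$ for every $x$.

Consider a successful good block with $k=k(X)$. If $g'\le2K$, it raises $\Phi$ by $g'+k$. Otherwise it raises $\Phi$ by at least $2K-k\ge k$. A successful block that is not good leaves $\Phi$ unchanged. So every success raises $\Phi$ by at least $k^+(X)$. A failure changes $\Phi$ by at least $-3K\ge k^+(X)-4K$.

By the Azuma--Hoeffding inequality, there are at most $n_T/(4K)$ failures, except with probability $\exp(-n_T/(32K^2))$. On this event the final values satisfy $g\ge\Phi\ge\sum_jk^+(X_{[j]})-n_T$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\paragraph{The information bound.} Since $\Theta$ is independent of $Q$ and $\Ent(X^n\mid Q)=nH$,
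\[
I(Q;\Theta\mid X^n)=I(\Theta;X^n\mid Q)-I(\Theta;X^n)\le n\gamma .
\]
Given $X^n$, the vectors $\iota_{[i]}$ are independent and are functions of $Q$. Hence $\sum_iI(\iota_{[i]};\Theta\mid X^n)\le I(Q;\Theta\mid X^n)$, which proves \eqref{eq:info}.

\paragraph{The curve.} Let $\bar P$ be the mean of $\xi$, extended to strings as a product. Discard tokens with $\bar P(x)=0$. The law of $X^t$ is $\bar P$. Let $P_\Theta(u)=\BP(X^{|u|}=u\mid\Theta)$, which averages over $Q$ and the private randomness. Define
\[
G_t=\log\frac{P_\Theta(X^t)}{\bar P(X^t)},\qquad Y_t=G_t-\Sigma(X^t).
\]
Then $Y_0=0$ and $\BE Y_n=-n\gamma$. Join each $J$ consecutive windows into a \emph{group}, of length $T'=JT$. Let $U_j\ge0$ be the largest value of $Y_t-Y_s$ over $s\le t$ in group $j$.

\paragraph{Large rises are hard to find.} Let the algorithm finish by calling all proper prefixes of its output. It then makes at most $(N+1)n$ calls in expectation. Fix $y\ge0$. For $u$ with $P_\Theta(u)>0$ and a continuation $x$, put
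\[
\rho(u,x)=\frac{P_\Theta(ux)}{P_\Theta(u)}\cdot\frac{Q(x\mid u)}{\bar P(x)},
\qquad Q(x\mid u)=\prod_{s=1}^{|x|}Q_{ux^{s-1}}(x_s).
\]
Call $u$ \emph{lucky} if $\rho(u,x)>2^y$ for some $x$ with $1\le|x|\le\min(T',n-|u|)$. We have $\BE[Q(x\mid u)\mid\Theta]=\bar P(x)$. So the sum of $\rho(u,x)$ over strings $x$ of a given length has conditional mean $1$. By Markov's inequality,
\[
\BP(u\text{ is lucky}\mid\Theta)\le T'2^{-y}.
\]

The \emph{cone} of $u$ is the set of strings $ux$ with $0\le|x|<T'$. Call $u$ \emph{opened} if the algorithm makes a call in its cone. Given $\Theta$, whether $u$ is lucky depends only on the distributions inside the cone. Whether $u$ is opened depends only on the private randomness and the distributions outside the cone, because these determine the run up to its first call inside. The two events are thus independent given $\Theta$. Each call opens at most $T'$ strings. Therefore
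\[
\BE\,\#\{u:\ u\text{ is opened and lucky}\}\le(N+1)n\,T'^2\,2^{-y}.
\]
If $U_j>y$, then $X^s$ is opened and lucky for some $(j-1)T'\le s<jT'$. There are $n/T'$ groups, so $\avg_j\BP(U_j>y)\le2^{L_0-y}$. Integrating over $y\ge L_0$ gives
\begin{equation}\label{eq:rise}
\avg_j\ \BE(U_j-L_0)_+\le\log e<2 .
\end{equation}

\paragraph{From rises to a tube.} Within group $j$, let $\underline Y_t$ be the running minimum of $Y$ from the start of the group. Then $\underline Y_t\le Y_t\le\underline Y_t+U_j$. For a window $W_i$ of the group, let $A_i\ge0$ be the decrease of $\underline Y$ across $W_i$. It follows that
\begin{equation}\label{eq:osc}
\osc_{W_i}Y\le U_j+A_i .
\end{equation}
The sum of the $A_i$ over group $j$ is $Y_{(j-1)T'}-\underline Y_{jT'}\le Y_{(j-1)T'}-Y_{jT'}+U_j$. Sum over the groups, take expectations, and use \eqref{eq:rise}:
\[
\avg_i\ \BE A_i\le T\gamma+\frac{L_0+2}{J}\le T\gamma+1 .
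\]
Together with \eqref{eq:rise} and \eqref{eq:osc}, this proves \eqref{eq:tube}. \qed

\subsection{Two Lemmas on Brownian Motion}

The first lemma adapts the concatenation argument of \cite{ds} to the form we need.

\begin{lemma}[Brownian Tubes]\label{lem:bm}
\leavevmode
\begin{enumerate}
\item[(i)] The limit in \eqref{eq:kappa} exists, equals $\sup_\tau\Psi(\tau)/\tau$, and lies in $[\pi^2/(2\ln2),\infty)$.
\item[(ii)] There is an absolute constant $c$ with the following property. If $\tau\ge1$ and $\BP(\osc_{[0,\tau]}(B-\hat B)>1)\le\epsilon$, then $I(B;\hat B)\ge\Psi(\tau)-1-c\tau\sqrt\epsilon$.
\item[(iii)] Fix $\delta\in(0,1)$. There are families $\mathcal C_\tau$ of at most $2^{(\kappa+\delta)\tau}$ functions such that, except with probability negligible in $\tau$, some $g\in\mathcal C_\tau$ satisfies $0\le B-g\le1+\delta$ on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
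We begin with a crude code. Split $[0,\tau]$ into $\lceil\tau\rceil$ equal intervals. For each interval, let $\nu$ be the least number of equal parts such that $\osc B\le1/4$ on every part. The reflection principle gives $\BP(\nu>j)\le2je^{-j/128}$. Record $\nu$ in unary. Record also the increment of $\lfloor4B\rfloor$ over each part, which lies in $\{-1,0,1\}$. This takes $3\nu$ bits. The linear interpolation $\hat B$ of the values $\lfloor4B\rfloor/4$ satisfies $-1/4\le B-\hat B\le1/2$. The code is prefix-free and its length has all moments. For $\tau\ge1$ the second moment is at most $c^2\tau^2$, for an absolute constant $c$.

(i) The increments of $B$ on adjacent intervals are independent, so $\Psi(\tau+\tau')\ge\Psi(\tau)+\Psi(\tau')$. Also $\Psi\ge0$. Fekete's lemma gives the limit and identifies it with the supremum. The crude code gives $\kappa\le c$. For the lower bound, the event $\osc(B-\hat B)\le1$ has probability one under the joint law. By Anderson's inequality, it has probability at most $\BP(\osc B\le1)$ under the product of the marginals. Hence $\Psi(\tau)\ge-\log\BP(\osc_{[0,\tau]}B\le1)$. The last probability is $\exp(-(\pi^2/2+o(1))\tau)$ \cite{feller}.

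(ii) Replace $\hat B$ by the crude reconstruction when $\osc(B-\hat B)>1$. The result is admissible in \eqref{eq:kappa}. It is a function of $\hat B$ and one prefix-free string, consisting of a flag and, when needed, the crude code. By the Cauchy--Schwarz inequality, this string has mean length, and hence entropy, at most $1+c\tau\sqrt\epsilon$.

(iii) We use the strong functional representation lemma \cite{sfrl}: if $I=I(B;\hat B)<\infty$, then $\hat B$ can be realized as a function of $B$ and a variable $U$ independent of $B$, with $\Ent(\hat B\mid U)\le I+\log(I+1)+4$. Apply it on $[0,\tau_0]$, with $\tau_0\ge2$, to an admissible $\hat B$ with $I\le\kappa\tau_0+1$. Fixing a suitable value of $U$ gives an admissible discrete function of $B$ with entropy at most $\kappa\tau_0+O(\log\tau_0)$. Describe it by a Shannon code, but use the crude code and its reconstruction whenever that code is shorter. With one flag bit, this is a prefix-free description of an admissible curve. Its length has all moments and mean at most $\kappa\tau_0+O(\log\tau_0)$.

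Apply this description to the increments of $B$ on $\lceil\tau/\tau_0\rceil$ consecutive closed intervals $I_j$ of length $\tau_0$. We get curves $\phi_j$ with $\osc_{I_j}(B-\phi_j)\le1$. Put $o_j=\delta\lfloor\delta^{-1}\inf_{I_j}(B-\phi_j)\rfloor$. Then
\[
0\le B-\phi_j-o_j\le1+\delta\quad\text{on }I_j .
\]
Compare these bounds at the common endpoint of $I_{j-1}$ and $I_j$, or use $B(0)=0$ when $j=1$. This leaves $O(1/\delta)$ possible values of $o_j$ given $\phi_{j-1}$, $o_{j-1}$ and $\phi_j$.

So the curve obtained by joining the $\phi_j+o_j$ has a prefix-free description whose length is a sum of $\lceil\tau/\tau_0\rceil$ i.i.d.\ terms with all moments. Fix $\tau_0$ so large that each term has mean at most $(\kappa+\delta/2)\tau_0$. By the Marcinkiewicz--Zygmund and Markov inequalities, the length exceeds $(\kappa+\delta)\tau$ with negligible probability. Let $\mathcal C_\tau$ consist of the curves with descriptions of at most this length. Kraft's inequality bounds their number.
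\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
Suppose $V>0$. Let $(X_t,\iota_t)_{t\le T}$ be i.i.d.\ copies of $(X,\iota)$, and let $\Lambda$ be the linear interpolation of $t\mapsto\sum_{s\le t}(\iota_s-\mu(X_s))$. There is a coupling with a standard Brownian motion $B$, independent of $X^T$, such that
\[
\sup_{t\in[0,T]}|\Lambda(t)-B(Vt)|\le T^{1/3}
\]
except with probability negligible in $T$.
\end{lemma}

\begin{proof}
We use the Skorokhod embedding \cite{obloj}: a centered law with all moments is the law of $B(\theta)$ for a stopping time $\theta$ that has all moments and whose mean is the variance of the law. By \eqref{eq:tail}, $\iota$ has all moments.

Take $X^T$ independent of $B$. Successively embed in $B$ the conditional laws of $\iota_t-\mu(X_t)$ given $X_t$. This gives times $\theta_t$ with $\Lambda(t)=B(\theta_t)$ for integer $t$. By the strong Markov property, the increments $\theta_t-\theta_{t-1}$ are i.i.d., with mean $V$ and all moments.

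Except with negligible probability, two things hold. First, $\max_t|\theta_t-Vt|\le T^{3/5}$, by the Marcinkiewicz--Zygmund inequality. Second, $B$ varies by at most $T^{1/3}$ on every subinterval of $[0,2VT]$ of length $T^{3/5}+V$, by Gaussian tail bounds and $2/3>3/5$. Since $\Lambda(t)$ is a convex combination of $B(\theta_{\lfloor t\rfloor})$ and $B(\theta_{\lceil t\rceil})$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\paragraph{Achievability.} In the independent model the values $\mathsf{val}(X_{[j]})$ are i.i.d. Suppose a block is untracked with probability negligible in $T$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, $\BE\,\mathsf{val}(X_{[1]})\ge TH-D-O(1)$. Theorem~\ref{thm:ach} and the law of large numbers then give
\begin{equation}\label{eq:rate}
C_\xi(N)\ge H-\frac{D+O(\log T)}{T}\qquad\text{whenever }w+2D+6a\le L .
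\end{equation}
The condition $\Sigma(X^T)\le K$ in the definition of tracking fails with probability at most $m^{-T}$, again by \eqref{eq:tail}.

If $V=0$, use the single tracker $f(x^t)=\sum_{s\le t}\mu(x_s)$, with $w=D=0$. (Set $\mu=0$ on tokens that never occur.) Since $2^{6a}=O(T^{12})$, we may take $T$ of order $N^{1/12}$. Then \eqref{eq:rate} gives $H-C_\xi(N)=O(N^{-1/13})$.

If $V>0$, fix $\delta\in(0,1/2)$ and put
\[
T=\lfloor L^{5/2}\rfloor,\qquad\sigma=(1-2\delta)L,\qquad\tau=VT/\sigma^2 .
\]
Note that $\tau$ is of order $\sqrt L$. For each $g\in\mathcal C_\tau$ define the tracker
\[
f(x^t)=\sum_{s\le t}\mu(x_s)+\sigma\,g(Vt/\sigma^2)-T^{1/3}.
\]
Give these trackers names of length $D=\lceil(\kappa+\delta)\tau\rceil$, and set $w=(1+\delta)\sigma+2T^{1/3}$. Apply Lemma~\ref{lem:couple}, and then Lemma~\ref{lem:bm}(iii) to the Brownian motion $s\mapsto B(\sigma^2s)/\sigma$. They show that a block is untracked with negligible probability. Moreover, $w+2D+6a\le(1-\delta)L+o(L)$. So for large $N$, \eqref{eq:rate} gives
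\[
C_\xi(N)\ge H-\frac{(\kappa+\delta)V}{(1-2\delta)^2L^2}-o(L^{-2}).
\]
Since $\delta$ is arbitrary, the lower bound follows.

\paragraph{Converse.} Let $R$ be achievable, and take $T=\lfloor L^{5/2}\rfloor$ and $J=\lceil2L\rceil$. For large $N$ we have $L_0=L+O(\log L)\le J-2$. By appending fewer than $JT$ directly sampled tokens, we may assume that $JT$ divides $n$. By \eqref{eq:fano}, $\limsup_{n\to\infty}\gamma\le H-R$. By \eqref{eq:info}, $\gamma\ge0$. So $R\le H$, which finishes the case $V=0$.

Let $V>0$. We may assume $R\ge H-\kappa V/L^2$, so that $T\gamma=O(\sqrt L)$ for large $n$. Choose a window index $i$ uniformly, independently of everything else. By \eqref{eq:tube} and Markov's inequality,
\begin{equation}\label{eq:likely}
\BP\Big(\osc_{t\in W_i}\big(\Sigma(X^t)-G_t\big)>L+L^{3/4}\Big)=O(L^{-1/4}).
\end{equation}

Using fresh randomness, draw $B$ from its conditional law in Lemma~\ref{lem:couple} given the pairs $(X_t,\iota_t)$ of this window. The pairs in different windows are independent, so $B$ is independent of $(X^n,i)$. Also, $B$ is independent of $\Theta$ given $(X^n,i,\iota_{[i]})$. By \eqref{eq:info},
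\[
I(B;\Theta,X^n,i)=I(B;\Theta\mid X^n,i)\le I(\iota_{[i]};\Theta\mid X^n,i)\le T\gamma .
\]

Put $t_0=(i-1)T$. Let $\Gamma$ be the linear interpolation of
\[
t\mapsto G_{t_0+t}-\sum_{s=1}^t\mu(X_{t_0+s}),\qquad t=0,\dots,T.
\]
It is a function of $(\Theta,X^n,i)$, and the oscillation in \eqref{eq:likely} equals $\osc_{[0,T]}(\Lambda-\Gamma)$. So, with probability $1-O(L^{-1/4})$,
\[
\osc_{t\in[0,T]}\big(B(Vt)-\Gamma(t)\big)\le\sigma,\qquad\text{where now }\sigma=L+L^{3/4}+2T^{1/3}=(1+o(1))L .
\]
Rescale space by $\sigma$ and Brownian time by $\sigma^2$. The time horizon becomes $\tau=VT/\sigma^2$, which tends to infinity with $N$. Lemma~\ref{lem:bm}(i) and (ii) give $T\gamma\ge(\kappa-o(1))\tau$, where the $o(1)$ does not depend on $n$. Letting $n\to\infty$ yields $H-R\ge(\kappa-o(1))V/L^2$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

Put $p=h/\log m\in(0,1)$.

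\paragraph{Achievability.} Fix $\delta\in(0,1)$ and set
\[
\ell=\Big\lfloor\frac{(1-\delta)L}{\log m}\Big\rfloor,\quad\Delta=\ell\log m,\quad\nu=\lfloor\sqrt L\rfloor,\quad T=\nu\ell,\quad y=10\log L,\quad w=\Delta+y .
\]
Split a block into $\nu$ segments of length $\ell$. Our trackers depend only on the position $t$. They start at $0$ and have slope $0$ or $\log m$ on each segment. Name a tracker by its number $j$ of rising segments, followed by its rank among the $\binom\nu j$ such trackers. Then
\begin{equation}\label{eq:name}
|f|\le\nu\,\hb(j/\nu)+O(\log L).
\end{equation}
In particular $D=O(\sqrt L)$, and $w+2D+6a\le L$ for large $N$.

Write $\Sigma_t$ for the surprisal of the first $t$ tokens of a block. By \eqref{eq:tail}, except with conditional probability $T^22^{-y}$ given the earlier blocks,
\[
\Sigma_t-\Sigma_s\le(t-s)\log m+y\qquad(0\le s<t\le T).
\]
We claim that such a block is tracked. Certainly $\Sigma_T\le K$ for large $N$. The sequence $g_t=\min_{0\le s\le t}(\Sigma_s+(t-s)\log m)$ satisfies $\Sigma_t-y\le g_t\le\Sigma_t$ and has increments in $[0,\log m]$. So there is a tracker $f$ that equals $\Delta\lfloor g_t/\Delta\rfloor$ at the endpoints of all segments. The difference $g-f$ is monotone on each segment and lies in $[0,\Delta)$ at its endpoints. Hence $0\le\Sigma_t-f(t)\le w$ throughout, as claimed.

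By \eqref{eq:tail}, the surprisal of a block has conditional second moment $O(T^2)$. By the Cauchy--Schwarz inequality, the conditional mean of $\Sigma_T\mathbf 1\{\text{untracked}\}$ is $O(T^22^{-y/2})=o(1)$. Now apply Chebyshev's inequality for martingales. With probability tending to one as $n\to\infty$, uniformly in $Q$, the untracked blocks and the final partial block have total surprisal at most $n_T$.

Let $x\mapsto\alpha+\beta x$ be the tangent to the concave function $\hb$ at $p$. Then $\alpha+\beta p=\hb(p)$ and $\alpha=-\log(1-p)>0$. If a tracker with $j$ rising segments tracks a block, then $j=\Sigma_T/\Delta+O(1)$. So by \eqref{eq:name}, every tracked block has
\[
\mathsf{val}\ge(1-\beta/\Delta)\,\Sigma_T-\alpha\nu-O(\log L).
\]
For large $N$ we have $1-\beta/\Delta>0$. Sum over the tracked blocks and apply Theorem~\ref{thm:ach}. Outside an event whose probability vanishes uniformly in $Q$, the condition $\Sigma(X^n)\ge nh$ implies that the correct prefix of the buffer has length at least
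\[
\Big(1-\frac\beta\Delta\Big)nh-\frac{n\alpha}{\ell}-O\Big(\frac{n\log L}{T}\Big)
=n\Big(h-\frac{\hb(p)}{\ell}-o(1/L)\Big).
\]
Here we used $h/\Delta=p/\ell$. Since $\delta$ is arbitrary, the lower bound follows.

\paragraph{Converse.} Now set $\ell=\lceil(L+2L^{3/4})/\log m\rceil$ and $\Delta=\ell\log m$. Let $R$ be achievable. Since $\hb\le1$, we may assume $R>h-2/\ell$. Choose $p'\in(p,1)$ so close to $p$ that $\ell(p'\log m-R)<2$.

Consider the independent model over the vocabulary $\cX^\ell$, whose elements we call \emph{phrases}. With probability $p'$, the next-phrase distribution is uniform. Otherwise it is a point mass at a uniformly random phrase. Each realization defines an LLM over $\cX$, and a call to that LLM can be simulated by one call to the phrase model. The budget is therefore $N\ell$ per phrase. The surprisal per token converges in probability to $p'\log m>h$. Hence the error probability, averaged over this random LLM, tends to zero.

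Apply Theorem~\ref{thm:conv} to the phrase model, with $T=\lfloor\sqrt L\rfloor$ and $J=\lceil2L\rceil$, after appending directly sampled tokens as before. From here on, $n$ and $t$ count phrases. Again $L_0=L+O(\log L)$. By \eqref{eq:fano},
\[
\limsup_{n\to\infty}\gamma\le\ell(p'\log m-R)<2 .
\]
So $T\gamma\le2\sqrt L$ for large $n$, and \eqref{eq:likely} holds for a uniform window index $i$, with a constant that does not depend on $p'$.

Put $t_0=(i-1)T$ and
\[
F_t=\Sigma(X^t)-\Sigma(X^{t_0})-(G_t-G_{t_0}),\qquad t\in W_i .
\]
Suppose $\osc F\le L+L^{3/4}$. Since $F_{t_0}=0$, the integer $\lfloor\min F\rfloor$ has at most $2L$ possible values. Given this integer and $(\Theta,X^n,i)$, each difference $\Sigma(X^t)-\Sigma(X^{t_0})$ lies in a known interval of length $L+L^{3/4}+1<\Delta$. It is also a multiple of $\Delta$, so it is determined. The vector $\iota_{[i]}$ has at most $2^T$ values in any case. Thus
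\[
\Ent(\iota_{[i]}\mid\Theta,X^n,i)\le1+\log(2L)+O(L^{-1/4})\,T=o(T).
\]

On the other hand, a phrase is uniformly distributed whichever type of distribution produced it. So the variables $\iota_t/\Delta$ are i.i.d.\ Bernoulli$(p')$ and independent of $X^n$, and $\Ent(\iota_{[i]}\mid X^n,i)=T\hb(p')$. By \eqref{eq:info}, $\gamma\ge\hb(p')-o(1)$, where the $o(1)$ depends on neither $n$ nor $p'$. Letting $n\to\infty$ and then $p'\downarrow p$ gives
\[
R\le h-\frac{\hb(p)-o(1)}{\ell}=h-(1-o(1))\,\hb(p)\,\frac{\log m}{\log N}.
\]
This completes the proof. \qed

\end{document}
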